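# Storage Capacity of Associative Memory Networks under Inequality Associative Conditions

Claude

*Autonomous unpublished manuscript*

Abstract– **This paper asks how many binary patterns can be stored under the inequality associative conditions of Niijima. The patterns may be chosen freely in $\{0,1\}^n$, and the hyperplane of every neuron must stay at Euclidean distance at least $r$ from all of them. This is what makes Niijima's regions contain balls of radius nearly $r$. For $r\le 1/2$, all $2^n$ patterns can be stored. For $1/2<r\le\sqrt n/2$, we prove that at most $2^{n+2-(2r-1)\sqrt n/84}$ can be stored, whatever the number of neurons and their outputs. We then construct at least $2^{n-126r\sqrt n}$ patterns which the three-layer network, with one hidden neuron per pattern, does store. The capacity is therefore $2^{n-\Theta(r\sqrt n)}$ when $r$ is bounded away from $1/2$ in this range. For $r=o(\sqrt n)$, the construction asymptotically exceeds the capacity of correlation weights with fixed thresholds on any error-correcting code. The upper bound extends to contracting threshold and ReLU networks of any depth whose neurons keep their states on the balls, and to ReLU networks with one hidden layer that map each ball exactly to its center. We also give bounds for a limited number of neurons and for equality conditions.**

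## I. Introduction

Niijima [12] derived domains of attraction for associative memory networks under equality associative conditions. In [13], he replaced the equalities by inequalities, on the ground that equalities limit both the number of patterns and the size of the domains. He obtained a region around each stored pattern for any assignment of outputs, and a three-layer autoassociative network in which each pattern has its own hidden neuron. He did not determine how many patterns the relaxed conditions allow, or whether other outputs would do better than those of the three-layer network.

We answer these questions for freely chosen binary patterns. We measure a set $X\subset\{0,1\}^n$ by its *redundancy*

$$R(X)=n-\log|X|,$$

where $\log$ has base 2. Small redundancy means large capacity.

Two bounds follow from earlier work. Fix a radius $r\ge1$. Sphere packing, applied to associative memories by Chou [6], gives $R(X)=\Omega(\log n)$. In the other direction, one may give each word of a good code a neuron with correlation weights. Such neurons appear in Baum, Moody and Wilczek [3], and Naszódi and Swanepoel [11] use the same hyperplanes in a packing problem. This gives $R(X)=O(\sqrt n\log n)$. We know of no better bound on either side. We improve both, and show that the correct order is $\sqrt n$.

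The problem has a geometric form. In [13], no hyperplane of a neuron meets any of the regions. Balls inside the regions thus form a totally separable packing in the sense of G. and L. Fejes Tóth [7]; see the survey [4]. In the three-layer network, each pattern must be far from the convex hull of the others. On the cube this is Talagrand's convex distance [16], and an ordered version of the requirement is the convexified packing of [2]. Our results determine the order of the least redundancy of a code in convex distance.

We first prove that every network with radius $1/2<r\le\sqrt n/2$ has redundancy above $(2r-1)\sqrt n/84-2$. The proof uses spread families of sets, from the work of Alweiss, Lovett, Wu and Zhang [1], and the decomposition of Kupavskii and Zakharov [8]. This result is given in Section II.

We next construct patterns for the three-layer network with redundancy at most $126r\sqrt n$. Its neurons use weights of many different sizes, one for each scale of Hamming distance. This is described in Section III.

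That network has exponentially many neurons. In Section IV we show that, for fixed $r>1/2$, redundancy $O(\sqrt n)$ requires $2^{\Omega(\sqrt n)}$ of them. Multilayer networks are treated in Section V, and equality conditions in Section VI. Section VII lists what remains open.

## II. Inequality Associative Conditions and the Number of Stored Patterns

Let $X=\{x^1,\dots,x^m\}\subset\{0,1\}^n$. The network of [13] has $\ell$ sigmoid neurons. The $i$-th receives $(V_i\cdot x-\eta_i)\ln((1-\varepsilon)/\varepsilon)$, where $\varepsilon$ is small. The inequality associative conditions are

$$|V_i\cdot x^\nu-\eta_i|\ge1\qquad\text{for all } i,\nu. \tag{1}$$

As in [13], any two patterns must give opposite signs at some neuron. We discard neurons with $V_i=0$. For $0<\rho<1$, the region attached to $x^\nu$ is

$$D_\rho(x^\nu)=\{x\in\mathbb R^n\mid |V_i\cdot(x-x^\nu)|\le\rho|V_i\cdot x^\nu-\eta_i|,\ i=1,\dots,\ell\}.$$

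These regions contain the Euclidean balls of radius $\rho r$ about the patterns exactly when

$$|V_i\cdot x^\nu-\eta_i|\ge r\|V_i\|\qquad\text{for all } i,\nu. \tag{2}$$

We then say that the network *stores $X$ with radius $r$*. For example, the $n$ neurons $2x_i-1$ store the whole cube with radius $1/2$.

The hidden layer of the *three-layer network* is the special case $\ell=m$ with

$$V_i\cdot x^i-\eta_i\ge1,\qquad V_i\cdot x^\nu-\eta_i\le-1\quad(\nu\ne i). \tag{3}$$

It can store $X$ with radius $r$ exactly when each pattern is at distance at least $2r$ from the convex hull of the others. For sufficiently small $\varepsilon$, Theorem 5 of [13] shows that its regions $D_\rho(x^\nu)$ are domains of attraction.

Our bound needs less than (2). We call $X$ *$r$-separable* if its patterns are the leaves of a binary tree with the following property. Each internal node carries a unit vector $u$ such that $u\cdot(x-x')\ge2r$ whenever $x$ lies below the first child and $x'$ below the second.

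A set stored with radius $r$ is $r$-separable. Indeed, split it by a neuron on which the patterns do not all agree, take $u=V_i/\|V_i\|$, and repeat in both parts.

**Theorem 1:** Let $0<r\le\sqrt n/2$. If $X\subset\{0,1\}^n$ is $r$-separable, then

$$R(X)>\frac{(2r-1)\sqrt n}{84}-2. \tag{4}$$

If the three-layer network stores $X$ with radius $r$, then

$$R(X)>\frac{2r\sqrt n}{9}-2. \tag{5}$$

We need two lemmas. Write $x\triangle x'$ for the set of coordinates where $x$ and $x'$ differ, and $x\oplus E$ for $x$ with the coordinates in $E$ flipped. For a vector $u$, put $u[F]=\sum_{j\in F}|u_j|$. We call a random set $F$ *$q$-spread* if $P(S\subset F)\le q^{|S|}$ for every set $S$.

**Lemma 1:** Let $F$ be $q$-spread with $q>0$. Suppose that $\|u\|\le1$ and that $u$ has at most $N$ nonzero entries, where $N\ge1$ is real. Then

$$P\big(u[F]\ge1+28q\sqrt N\big)\le\frac1{12N}.$$

*Proof:* See Appendix. □

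The second lemma says that a large set of patterns admits a random move which favors no small set of coordinates.

**Lemma 2:** Let $t$ be an integer with $1\le t<n/2$, and suppose $R(X)\le t-1$. Then there is a random pair $(x,x')\in X\times X$ such that:

(a) $(x,x')$ and $(x',x)$ have the same distribution;

(b) $P(x\ne x')\ge\frac12(1-2t/n)$;

(c) conditionally on $x$, the set $x\triangle x'$ is $(3t/n)$-spread.

*Proof:* Put $p=2t/n$. For $y\in\{0,1\}^n$, let $\mathcal F_y$ be the family of $t$-element sets $E$ with $y\oplus E\in X$. We divide $\mathcal F_y$ into blocks by the procedure of [8].

Let $\mathcal G$ be the part not yet assigned, and let $\mathcal G(T)$ consist of its members that contain $T$. While $|\mathcal G|>p^{-t}$, choose an inclusion-maximal $T$ with

$$|\mathcal G(T)|\ge p^{|T|}|\mathcal G|,$$

and remove $\mathcal G(T)$ as a block. Such a $T$ exists because the empty set qualifies. Also $|T|<t$, because $p^t|\mathcal G|>1$. By maximality, a uniform member $E'$ of this block satisfies

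$$P(S\subset E')\le p^{|S|}\qquad\text{whenever } S\cap T=\emptyset. \tag{6}$$

In particular, each member has probability at most $p^{t-|T|}\le p$. When the procedure stops, make each leftover set a block by itself.

There are $m\binom nt$ pairs $(y,E)$ with $E\in\mathcal F_y$. Since $\binom nt\ge(2/p)^t$, the number of leftover pairs is at most

$$2^np^{-t}\le2^{n-t}\binom nt\le\frac m2\binom nt .$$

Choose $x\in X$ and a $t$-element set $E$ uniformly and independently, and put $y=x\oplus E$. Then $(y,E)$ is uniform on the pairs just counted. Choose $E'$ uniformly from the block of $\mathcal F_y$ containing $E$, and put $x'=y\oplus E'$.

Given $y$ and the block, $E$ and $E'$ are independent and uniform. This proves (a). With probability at least $1/2$ the set $E$ is not a leftover, and then $E'\ne E$ with probability at least $1-p$. This proves (b).

If $S$ is disjoint from $E$, then $P(S\subset E'\mid x,E)\le p^{|S|}$. This follows from (6), or from $E'=E$ for a leftover. Hence, for any $S$, summing over the values $S'$ of $S\cap E$ gives

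$$P(S\subset E\cup E'\mid x)\le\sum_{S'\subset S}\Big(\frac tn\Big)^{|S'|}p^{|S\setminus S'|}=\Big(\frac{3t}n\Big)^{|S|}.$$

Since $x\triangle x'\subset E\cup E'$, we obtain (c). □

*Proof of Theorem 1:* We use the light edges of Sleator and Tarjan [15]. At each internal node of the tree, choose one child having at most half of the leaves below that node, and call it light. Let $L(x)$ list the vectors at the nodes where the path to $x$ enters the light child. Then

$$|L(x)|\le\log m\le n. \tag{7}$$

If $x\ne x'$, consider the vector $u$ at the node where their paths part. It belongs to $L(x)$ or to $L(x')$, and

$$u[x\triangle x']\ge|u\cdot(x-x')|\ge2r. \tag{8}$$

Put $t=\lfloor(2r-1)\sqrt n/84\rfloor$. For (4), it suffices to prove $R(X)>t-1$, and we may assume $t\ge1$. Suppose the contrary, and take the pair of Lemma 2. With $q=3t/n$, we have $1+28q\sqrt n\le2r$.

Condition on $x$ and apply Lemma 1 with $N=n$. By (7), the probability that some $u\in L(x)$ has $u[x\triangle x']\ge2r$ is at most $1/12$. By (a), the same holds for $L(x')$. Thus (8) gives $P(x\ne x')\le1/6$. This contradicts (b), because $t\le n/84$.

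For (5), put $t=\lfloor2r\sqrt n/9\rfloor\le n/9$, and suppose again that $t\ge1$ and $R(X)\le t-1$. The unit normal $u$ of the neuron belonging to $x$ satisfies (8) for every $x'\ne x$. By (b), (c) and $\sum_j|u_j|\le\sqrt n$,

$$\frac{7r}9\le2r\,P(x\ne x')\le\mathbb E\,u[x\triangle x']\le\frac{3t}{n}\sqrt n\le\frac{6r}9 .$$

This is a contradiction. □

## III. Three-layer Autoassociative Memory Network

Suppose first that the three-layer network uses correlation weights, so that $V_i$ is a positive multiple of $2x^i-\mathbf 1$. Then

$$\frac{V_i\cdot(x^i-x^\nu)}{\|V_i\|}=\frac{|x^i\triangle x^\nu|}{\sqrt n}.$$

Radius $r$ is therefore possible exactly when $X$ has minimum Hamming distance at least $2r\sqrt n$. The Hamming bound [9] gives

$$R(X)\ge\log\binom n{\lceil r\sqrt n\rceil-1}=\Omega\Big(r\sqrt n\,\log\frac{\sqrt n}r\Big),\qquad \frac12\le r\le\frac{\sqrt n}2. \tag{9}$$

Other weights remove the logarithm. We allow two patterns to be close, provided that half of their differences fall in a small set of coordinates to which the neuron gives extra weight. The patterns are the points that are well placed with respect to random centers at every scale. Selection of this kind is used in the Ramsey partitions of Mendel and Naor [10].

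**Theorem 2:** For every $n$ and $r>0$, there is a set $X\subset\{0,1\}^n$ with

$$R(X)\le126\,r\sqrt n$$

for which (3) has a solution with $\|V_i\|\le1/r$ for all $i$. In particular, the three-layer network stores $X$ with radius $r$.

*Proof:* Put $d=6r\sqrt n$. If $21d\ge n$, a single pattern suffices. So assume $d<n/21$.

We first choose the patterns. Call an integer $j\ge1$ a *level* if $d_j=2^{1-j}d\ge1$. For each level, put

$$h_j=\lfloor n/16^j\rfloor,\qquad H_j=h_j+\lfloor d_j\rfloor .$$

Let $B_j$ be the size of a Hamming ball of radius $H_j$. Since $H_j<n/3$ and $n/(h_j+1)<16^j$, we have

$$B_j\le2\binom n{H_j}\le2\binom n{h_j}16^{jd_j}.$$

Mark each vertex of the cube as a center of level $j$ with probability $1/B_j$, independently over vertices and levels. Let $X$ consist of the vertices $x$ with the following property at every level $j$:

> Exactly one center $c_j(x)$ of level $j$ lies within Hamming distance $H_j$ of $x$, and its distance from $x$ is exactly $h_j$.

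For given $x$ and $j$, this has probability

$$\binom n{h_j}\frac1{B_j}\Big(1-\frac1{B_j}\Big)^{B_j-1}\ge\frac{2^{-4jd_j}}{2e}\ge2^{-(4j+5/2)d_j}.$$

The levels are independent, and $\sum_{j\ge1}(4j+5/2)2^{1-j}=21$. Hence some choice of centers gives $|X|\ge2^{n-21d}$, which is the required size.

We next choose the weights. For $x\in X$, the set $S_j(x)=x\triangle c_j(x)$ has $h_j$ elements. Define

$$v=\mathbf 1+\sum_j2^{j+1}\,\mathbf 1_{S_j(x)},$$

where the sum runs over the levels. By the triangle inequality,

$$\|v\|\le\sqrt n\Big(1+\sum_{j\ge1}2^{j+1}4^{-j}\Big)=3\sqrt n. \tag{10}$$

We claim that every other $x'\in X$ satisfies

$$v[x\triangle x']>d. \tag{11}$$

Put $\delta=|x\triangle x'|$. If $\delta>d$, the term $\mathbf 1$ gives (11). Otherwise there is a level $j$ with $d_j/2<\delta\le d_j$. The center $c_j(x)$ is within distance $h_j+\delta\le H_j$ of $x'$, so it equals $c_j(x')$. Thus $x$ and $x'$ are both at distance $h_j$ from it. Exactly half of $x\triangle x'$ must then lie in $S_j(x)$, and

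$$v[x\triangle x']\ge2^{j+1}\cdot\frac\delta2>2^{j-1}d_j=d.$$

This proves (11).

Finally, give the neuron of $x$ the weight vector $V$ with entries $2(2x_k-1)v_k/d$, and the threshold $\eta=V\cdot x-1$. Then $V\cdot x-\eta=1$, while (11) gives

$$V\cdot x'-\eta=1-\frac2d\,v[x\triangle x']<-1 .$$

By (10), $\|V\|\le6\sqrt n/d=1/r$. □

The weights need not be supplied with the patterns. Minimizing $\|V_i\|^2$ subject to (3), as proposed in Section III of [13], gives norms at most $1/r$ and hence radius $r$. We make no claim for the modified functional of [13], which has an additional term for the thresholds.

Fix $r_0>1/2$. By Theorems 1 and 2, the least redundancy for $r_0\le r\le\sqrt n/2$ is $\Theta(r\sqrt n)$ as $n\to\infty$. This holds for the three-layer network, for all networks satisfying (1), and for all $r$-separable sets. No choice of outputs improves the redundancy of the three-layer network by more than a constant factor. By (9), correlation weights lose an unbounded factor when $r=o(\sqrt n)$.

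## IV. Networks with Few Neurons

We now let the bound depend on the number of neurons.

**Theorem 3:** Suppose that a network with $\ell$ neurons stores $X\subset\{0,1\}^n$ with radius $r>1/2$. Then

$$R(X)\ge\frac n{18000}\min\Big\{1,\frac{(2r-1)^2}{\log(16\ell)}\Big\}-10. \tag{12}$$

Conversely, for every $r>0$ and every integer $1\le k\le n$, some network with at most $n2^k$ neurons stores, with radius $r$, a set of redundancy at most $252\,rn/\sqrt k$.

*Proof:* For the converse, divide the coordinates into $\lceil n/k\rceil\le2n/k$ groups of size at most $k$. Apply Theorem 2 in each group, and take the product of the pattern sets and the union of the neurons.

For (12), put

$$s=\log(16\ell),\qquad b=\min\{2r-1,\sqrt s\},\qquad N=\Big(\frac{100s}b\Big)^2,\qquad q=\frac b{56\sqrt N}=\frac{b^2}{5600s}.$$

If $qn<32$, the right side of (12) is negative. So assume $qn\ge32$. Let $E$ contain each coordinate independently with probability $q$.

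Write the unit normal of each neuron as $u=u'+u''$, where $u'$ consists of the entries of modulus greater than $N^{-1/2}$. Then $u'$ has at most $N$ nonzero entries. Call the neuron *exposed* if $u'[E]\ge1+b/2$. By Lemma 1, this has probability at most $1/(12N)$.

Build the tree of Section II from the neurons, and regard $L(x)$ as a set of neurons. Put

$$Z_u(x)=\sum_ju''_jx_j\,(\mathbf 1_{j\in E}-q).$$

Call $x\in X$ *good* if $|Z_u(x)|\le b/8$ for every neuron, and $L(x)$ contains at most $n/(3N)$ exposed neurons.

We use Bernstein's inequality [5]. A sum of independent centered variables, each bounded by $M$ and with total variance at most $\sigma^2$, exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2\sigma^2+2Mz/3))$. Here $M=N^{-1/2}$ and $\sigma^2=q$, so

$$P(|Z_u(x)|>b/8)\le2e^{-b\sqrt N/8}\le2\cdot2^{-s}=\frac1{8\ell}.$$

The first requirement thus fails with probability at most $1/8$. By (7) and Markov's inequality, the second fails with probability at most $1/4$. By Chebyshev's inequality, $P(|E|<qn/2)\le4/(qn)\le1/8$. We can therefore fix $E$ with $|E|\ge qn/2$ for which at least $m/2$ patterns are good.

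Let $x\ne x'$ be good patterns which agree outside $E$. For every neuron,

$$(1-q)\,u''\cdot(x-x')=Z_u(x)-Z_u(x'),$$

and so $|u''\cdot(x-x')|\le b/2$. The neuron at which their paths part has $|u\cdot(x-x')|\ge1+b$. Hence it is exposed. It belongs to exactly one of $L(x)$ and $L(x')$, since no neuron occurs twice on a path.

A good pattern is therefore determined by its values outside $E$ and by the exposed neurons in $L(x)$. This gives

$$\frac m2\le2^{n-qn/2}(\ell+1)^{n/(3N)},$$

and consequently

$$R(X)\ge\frac{b^2n}s\Big(\frac1{11200}-\frac1{30000}\Big)-1\ge\frac{b^2n}{18000s}-1 .$$

This proves (12). □

For $r\ge1$ and $n^2\le\ell\le2^n$, it follows that $2^{(1-o(1))n}$ patterns can be stored if and only if $r^2=o(\log\ell)$.

## V. Multilayer Networks

We consider finite feedforward networks $\psi:\mathbb R^n\to\mathbb R^n$ with an affine output layer. Each hidden neuron is a threshold or ReLU unit, whose input is an affine function of $x$ and of earlier neurons. Its *state* records whether that input is positive. Let $B^\nu$ be the open ball of radius $r$ about $x^\nu$.

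**Theorem 4:** Let $1/2<r\le\sqrt n/2$ and $X\subset\{0,1\}^n$. The bound (4) holds in each of the following cases.

(a) The network has any depth and width. Each $x^\nu$ is a fixed point, $\psi$ is a contraction on $B^\nu$, and no neuron changes its state within $B^\nu$.

(b) The network has one hidden layer of ReLU units, of any width, possibly with direct connections from input to output. It satisfies $\psi(x)=x^\nu$ for all $x\in B^\nu$ and all $\nu$.

Conversely, there is a network satisfying both (a) and (b) with $R(X)\le252\,r\sqrt n$.

*Proof:* In case (a), the states determine the affine map that $\psi$ induces on $B^\nu$. An affine contraction has only one fixed point. Hence different patterns have different states.

Given two or more patterns, take the first neuron, in the order of computation, on which their states do not all agree. On all their balls, the input of this neuron is one and the same affine function. It is positive on some of the balls and nonpositive on the others. Its unit normal therefore splits these patterns with gap at least $2r$. Repeating in both parts shows that $X$ is $r$-separable, and Theorem 1 applies.

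In case (b), use $(-z)_+=z_+-z$ to merge neurons with the same hyperplane. Absorb the affine terms into the output layer, and delete neurons whose output weight vector is zero. Then $\psi$ is not differentiable at a point lying on exactly one of the remaining hyperplanes. A hyperplane meeting $B^\nu$ would contain such a point of $B^\nu$, but $\psi$ is constant there. So no neuron changes its state within a ball, and (a) applies.

For the converse, apply Theorem 2 with radius $2r$. Put $a_i(x)=V_i\cdot x-\eta_i$ and

$$\psi(x)=\sum_{i=1}^m\Big(\big(a_i(x)+\tfrac12\big)_+-\big(a_i(x)-\tfrac12\big)_+\Big)x^i .$$

On $B^\nu$ we have $a_\nu>1/2$, and $a_i<-1/2$ for $i\ne\nu$. Thus the states are constant and $\psi=x^\nu$ there. □

Case (b) is the model of shallow denoisers studied by Zeno, Ongie, Blumenfeld, Weinberger and Soudry [18]. Theorem 4 bounds the number of binary points for which their constraint can be satisfied at all.

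The concluding section of [13] suggests imposing associative conditions on the final layer only. This does escape the bound. A first threshold layer can compare the distances from the input to each pair of patterns, and a second can select the nearest pattern. The balls $B^\nu$ then need only be disjoint, which means Hamming distance at least $4r^2$. The Gilbert–Varshamov bound [9] gives such a set with redundancy at most $4r^2\log(n+1)$. For fixed $r>1/2$, Theorem 4(a) shows that a gain of this size requires hidden neurons to switch inside the balls.

## VI. Comparison with Equality Associative Conditions

Under equality conditions, (1) holds with equality for all $i$ and $\nu$. For comparison, we record what standard tools give in this case. The proof combines the margin bound on the VC dimension [17] with Sauer's lemma [14].

**Theorem 5:** Let $1\le r\le\sqrt{n/32}$. The largest number $m$ of binary patterns stored with radius $r$ under equality conditions, with any number of neurons, satisfies

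$$\frac n{64r^2}\log(16r^2)\le\log m\le\frac n{4r^2}\log(4er^2).$$

*Proof:* By (2), $\|V_i\|\le1/r$. Select at most $n$ neurons whose weight vectors span all the $V_i$. If two patterns have the same signs at these neurons, their difference is orthogonal to every $V_i$, and no neuron distinguishes them. So the selected neurons give $m$ different sign vectors.

Suppose that all sign vectors occur on some $k$ of these neurons. Averaging over signs gives $\sigma\in\{\pm1\}^k$ with $\|\sum_i\sigma_iV_i\|\le\sqrt k/r$. For patterns $x$ and $x'$ with signs $\sigma$ and $-\sigma$,

$$2k=\Big(\sum_i\sigma_iV_i\Big)\cdot(x-x')\le\frac{\sqrt{kn}}r .$$

Thus $k\le K=n/(4r^2)$. Sauer's lemma now gives $m\le\sum_{j\le K}\binom nj\le(en/K)^K$.

For the lower bound, take a power of two $K'$ with $16r^2\le K'<32r^2$. Form $\lfloor n/K'\rfloor\ge n/(64r^2)$ groups of $K'$ coordinates, and set any remaining coordinates to zero. In each group $G$, let $2x_G-\mathbf 1$ be any row of a Hadamard matrix of order $K'$. For each row $h$, use the neuron $(2/K')\,h\cdot(2x_G-\mathbf 1)-1$. Its values on the patterns are $\pm1$, and its weight vector has norm $4/\sqrt{K'}\le1/r$. □

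Table I collects the results.

**TABLE I.** Least redundancy of binary patterns for fixed radius $r\ge1$, as $n\to\infty$.

| Network | Redundancy | Source |
|---|---|---|
| Equality conditions, any outputs | $\Theta(n)$ | Theorem 5 |
| Three-layer, correlation weights | $\Theta(\sqrt n\log n)$ | Coding bounds [9] |
| Three-layer, weights of least norm | $\Theta(\sqrt n)$ | Theorems 1 and 2 |
| Inequality conditions, any outputs | $\Theta(\sqrt n)$ | Theorems 1 and 2 |
| Nearest-pattern recall | $\Theta(\log n)$ | Coding bounds [9] |

## VII. Concluding Remarks

For a fixed radius $r\ge1$, passing from equality to inequality conditions lowers the least redundancy of binary patterns from order $n$ to order $\sqrt n$. The three-layer network already attains this order, and no other network satisfying the same conditions improves it.

Our upper bounds on the number of patterns concern the regions $D_\rho(x^\nu)$ and the networks of Theorem 4. They do not cover the extended domains that [13] obtains by iteration, or analog stored patterns. The constants are far from optimal, so the gain over correlation weights is an asymptotic one.

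We have not determined the constant in $\Theta(r\sqrt n)$, or the correct order when $r$ tends to $1/2$ from above. For fixed $r>1/2$ and $n^2\le\ell\le n^{O(1)}$, Theorem 3 places the least redundancy between the orders $n/\log n$ and $n/\sqrt{\log n}$. This gap also remains open.

## Appendix

*Proof of Lemma 1:* Restrict $F$ to the support of $u$. We may assume that the support is $\{1,\dots,n'\}$ with $n'\le N$, and that $u_1\ge\dots\ge u_{n'}>0$. The function $g(z)=u_{\lceil z\rceil}$ is nonincreasing on $(0,n']$, and $\int g^2\le1$.

Put $a=11q$, $k_0=0$ and

$$k_j=1+\frac{j-1}a\,N^{-1/j},\qquad\Delta_j=k_j-k_{j-1}\qquad(j\ge1).$$

Then $\Delta_1=1$. Since $N^{-1/j}$ is nondecreasing in $j$,

$$\Delta_j\ge\frac{N^{-1/j}}a\qquad(j\ge2). \tag{A1}$$

For $j\ge2$, let $A_j$ be the event that $F$ has at least $j$ elements not exceeding $k_j$. It is empty if $k_j<j$. Otherwise $k_j/j\le(k_j-1)/(j-1)$, and a union bound over $j$-element sets gives

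$$P(A_j)\le\frac{(k_jq)^j}{j!}\le\Big(\frac{ek_jq}j\Big)^j\le\Big(\frac e{11}\Big)^j\frac1N\le\frac{4^{-j}}N .$$

These probabilities sum to at most $1/(12N)$.

Suppose that no $A_j$ occurs, and put $J=|F|$. The $j$-th smallest element of $F$ is at least $k_j$, and in particular $k_J\le n'$. Since $g$ is nonincreasing, $\sum_{j\le J}\Delta_j\,g(k_j)^2\le1$. The Cauchy–Schwarz inequality gives

$$u[F]^2\le\Big(\sum_{j\le J}g(k_j)\Big)^2\le\sum_{j\le J}\frac1{\Delta_j}. \tag{A2}$$

We estimate the last sum by (A1). The terms $j=1$ and $j=2$ contribute at most $1+a\sqrt N$. The terms with $3\le j<\log N$ contribute at most $aN^{1/3}\log N\le4a\sqrt N$. Each remaining term has $\Delta_j\ge1/(2a)$, and hence $1/\Delta_j\le4a^2\Delta_j$. Together these contribute at most $4a^2k_J\le4a^2N$. By (A2),

$$u[F]^2\le1+5a\sqrt N+4a^2N\le\Big(1+\frac52a\sqrt N\Big)^2 .$$

Thus $u[F]<1+28q\sqrt N$ whenever no $A_j$ occurs. □
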